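# An Exact Interference Threshold for the Local Convergence Rate of Distributed Trace Ratio Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The topology-independent distributed trace ratio optimization (TI-DTRO) algorithm computes a $Q$-output spatial filter in a wireless sensor network by fusing compressed signals along spanning trees. We ask how many strong interferers a network can reject before the algorithm slows down. We consider $L$ point interferers of large power $\beta$ in white sensor noise, with generic steering matrices, exact covariances and starting points near the optimum. There are at least $Q$ desired sources, more than $Q$ sensors per node and more than $L+Q$ sensors in total. The trees determine a number $\theta$, given by a minimum over partitions of the nodes. With one tree per node, convergence is linear uniformly in $\beta$ when $L\le Q\theta$, whereas the required number of iterations grows linearly in $\beta$ when $L>Q\theta$. The same holds with several trees per node if every node has at least $L$ sensors. The largest $\theta$ that a graph permits is $b-1$, where $b$ is the size of its smallest biconnected component. Under these assumptions, every tree network tolerates exactly $Q$ interferers. A ring of $K$ nodes tolerates at most $Q(K+1)/(K-1)$ with one tree per node. By alternating between trees it tolerates $Q(K-1)$, as many as a fully-connected network.**

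***Index Terms*—Trace Ratio Optimization, Distributed Optimization, Interference Rejection, Convergence Rate, Network Topology, Wireless Sensor Networks**

## I. Introduction

The trace ratio optimization (TRO) problem [2], [3] asks for $Q$ orthonormal filters that best separate two signals $\mathbf y$ and $\mathbf v$ by their output power:

$$\underset{X\in\mathbb R^{M\times Q}}{\text{maximize}}\ \ \varrho(X)\triangleq\frac{\operatorname{tr}(X^TR_{\mathbf{yy}}X)}{\operatorname{tr}(X^TR_{\mathbf{vv}}X)}\quad\text{subject to } X^TX=I_Q. \tag{1}$$

Musluoglu and Bertrand [1] introduced the TI-DTRO algorithm for the case where the $M$ sensors are spread over the nodes of a wireless sensor network (WSN). In each iteration, the network is pruned to a spanning tree, and $Q$-channel signals are summed along it towards one updating node. Their experiments use a mixture of desired sources, interferers and white noise. They report faster convergence for larger $Q$ and, as an imperfect rule of thumb, for larger algebraic connectivity. They also report that trees of very different shapes behave alike.

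A similar dependence on the topology has been observed for the more general distributed adaptive signal fusion (DASF) framework [4] and for node-specific Wiener filtering [6]. It is usually attributed to the number of neighbors of the updating node. The convergence theory of DASF [5] contains two related counting bounds, which limit the number of explicit constraints in terms of the minimum and average degree. For Wiener filtering, iterations can be avoided by transmitting one channel per network-wide source, interferers included [7]. These works do not determine which topologies keep a $Q$-channel algorithm fast.

In this paper, we ask: *how many interferers can a given network reject at a convergence rate that does not deteriorate with their power?* For generic steering matrices and starting points near the optimum, the answer is a sharp threshold $Q\theta$, where $\theta$ depends only on the pruning trees (Theorem 1). With several trees per node, the positive half of this result assumes that each node has at least as many sensors as there are interferers. We then maximize $\theta$ over all ways of pruning a graph (Theorem 2). The bounds of [5] correspond to two particular kinds of partition in the formula for $\theta$, and they can exceed the threshold by an arbitrarily large factor.

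The proofs build on two existing ideas. First, subspace correction for a nearly singular linear system is robust when the limiting kernel is spanned by its intersections with the correction spaces [8], [9]. For fixed additive preconditioners, the converse and the linear growth of the condition number are shown in [10]. We prove a counterpart for TI-DTRO, whose objective is nonconvex and whose correction spaces move with the iterate. Second, a theorem of Lovász [11], in the form given by Raz and Wigderson [12], describes the intersection of a family of subspaces with a generic subspace. It allows us to turn the kernel condition into a property of the network.

Section II describes the model and the algorithm. Section III gives the threshold, and Section IV evaluates and optimizes it. Costs are considered in Section V, and Section VI compares the results with the experiments in [1]. The proofs are in the appendices.

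We write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $[x]_+=\max(x,0)$. The letter $\Pi$ always denotes an orthogonal projector of rank $Q$. The Euclidean or spectral norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Superscripts $i$ and $j$ are iteration indices.

## II. The TI-DTRO Algorithm Under Strong Interference

### A. Signal Model

The network is a connected graph $\mathcal G$ on $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Node $k$ has $M_k$ sensors, and $M=\sum_kM_k$. The rows of $X$ and of $u\in\mathbb R^M$ belonging to node $k$ are denoted by $X_k$ and $u_k$.

We use the signal model of [1, Section VI], with the interference power $\beta$ as a parameter:

$$B\triangleq R_{\mathbf{vv}}=I+\beta\,\Gamma\Gamma^T,\qquad R_{\mathbf{yy}}=B+DD^T. \tag{2}$$

The matrices $\Gamma\in\mathbb R^{M\times L}$ and $D\in\mathbb R^{M\times L_d}$ contain the steering vectors of the interferers and of the desired sources. Throughout, covariances are exact and

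$$M_k>Q\ \text{ for all }k,\qquad L_d\ge Q,\qquad 1\le L<M-Q. \tag{3}$$

The objective depends only on $\Pi=XX^T$:

$$\varrho(X)=1+s(\Pi),\qquad s(\Pi)\triangleq\frac{\operatorname{tr}(\Pi DD^T)}{\operatorname{tr}(\Pi B)}.$$

Let $\Pi^*$ be a maximizer and let $s^*=s(\Pi^*)$. For a vector or matrix $Y$, we put $\|Y\|_\beta=\|B^{1/2}Y\|_F$.

The filters that cancel all interferers form the space $\mathcal N=\ker\Gamma^T$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $P_{\mathcal N}DD^TP_{\mathcal N}$. Let $X_\infty$ contain $Q$ orthonormal principal eigenvectors of this matrix, and put $\Pi_\infty=X_\infty X_\infty^T$. For almost every $(D,\Gamma)$, we will see that $\Pi^*\to\Pi_\infty$ as $\beta\to\infty$.

### B. Algorithm Description

An iteration is specified by a pair $\alpha=(q,\mathcal T)$, where $q$ is the updating node and $\mathcal T$ is a spanning tree of $\mathcal G$. The *branches* of $\alpha$ are the node sets of the components of $\mathcal T-q$. Node $q$ may replace $X_q$ freely, while all $X_k$ in one branch are multiplied by a common $Q\times Q$ matrix. The new columns therefore lie in

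$$\mathcal V_\alpha(\Pi)=\{u:\ \text{for each branch }\mathcal B\text{ there is }a_{\mathcal B}\in\mathbb R^Q\text{ with }u_k=X_ka_{\mathcal B}\ \ \forall k\in\mathcal B\}.$$

This is the column space of the matrix $C_q^i$ in [1, eq. (46)]. It contains the range of $\Pi$ and every vector supported on node $q$.

Put $H(s)=DD^T-sB$ and $s^i=s(\Pi^i)$. In terms of projectors, the generalized eigenvector computation of [1, Algorithm 3] is

$$\Pi^{i+1}\in\arg\max\{\operatorname{tr}(H(s^i)\Pi):\ \operatorname{range}\Pi\subseteq\mathcal V_{\alpha_i}(\Pi^i)\}. \tag{4}$$

We measure progress by the objective gap $g^i=s^*-s^i$. Rescaling $D$ does not affect (4), so large $\beta$ also describes weak sensor noise at fixed source powers.

**Definition 1.** *A pruning family is a set $\mathcal A$ of pairs $(q,\mathcal T)$ in which every node occurs. An $(\mathcal A,m)$-schedule is a sequence $\alpha_0,\alpha_1,\dots$ in $\mathcal A$ such that every $m$ consecutive terms contain all elements of $\mathcal A$.*

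Round-robin updating with a fixed tree for each node has $m=K$. The definition also permits irregular orders, including orders chosen from the data.

## III. The Interference Threshold

### A. A Partition Invariant

The following informal argument shows why a threshold can be expected. Suppose that $\mathcal G$ is a tree and $\beta=\infty$, so that $\Gamma^TX=0$ is enforced. Cut one link. The interference responses of the two sides are $L\times Q$ matrices $\Phi$ and $-\Phi$. Every update multiplies one entire side by a $Q\times Q$ matrix, so the column space of $\Phi$ cannot acquire a new direction. For $L\le Q$ this is generically no restriction. For $L>Q$ it freezes a subspace of $\mathbb R^L$ that the algorithm needs to learn.

On a general graph, the obstruction can involve many groups of nodes at once.

**Definition 2.** *Let $\mathcal U_q\subseteq\mathbb R^K$ be spanned by the indicator vectors of $\{q\}$ and of all branches of all pairs $(q,\mathcal T)\in\mathcal A$. For nonempty $\mathcal S\subseteq\mathcal K$, put $\mathcal U_{\mathcal S}=\sum_{q\in\mathcal S}\mathcal U_q$ and $h(\mathcal S)=\dim\mathcal U_{\mathcal S}-1$. Define*

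$$\theta(\mathcal A)\triangleq\min_{\mathcal P}\ \frac{\sum_{\mathcal S\in\mathcal P}h(\mathcal S)-(K-1)}{|\mathcal P|-1}, \tag{5}$$

*where $\mathcal P$ ranges over the partitions of $\mathcal K$ into at least two parts.*

Thus $h(\mathcal S)$ counts the independent partial sums that the nodes in $\mathcal S$ observe, apart from the network-wide sum. If $h$ is read as an entropy, (5) is the multivariate mutual information that arises in secret-key agreement [13], [14].

### B. Convergence on Both Sides of the Threshold

For a projector with range in $\mathcal N$, define

$$\mathcal Y_\alpha(\Pi)=\mathcal V_\alpha(\Pi)\cap\mathcal N,\qquad \mathcal Z(\Pi)=\mathcal N\cap\Big(\sum_{\alpha\in\mathcal A}\mathcal Y_\alpha(\Pi)\Big)^{\perp},\qquad \mathcal Z=\mathcal Z(\Pi_\infty).$$

The space $\mathcal Z$ does not depend on $\beta$. It consists of the interference-free directions that are orthogonal to all interference-free local updates. For $\Pi^0\ne\Pi^*$, the share of the initial error in these directions is

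$$\kappa=\frac{\|P_{\mathcal Z}(\Pi^0-\Pi^*)\|_F}{\|\Pi^0-\Pi^*\|_\beta}\in[0,1].$$

**Theorem 1.** *Assume (2)–(3), and fix $\mathcal A$ and $m$. For Lebesgue-almost every $(D,\Gamma)$ there are constants $c,C,\eta>0$ with the following property. For every $\beta\ge1/\eta$, the projector $\Pi^*$ is unique, and every run of (4) with an $(\mathcal A,m)$-schedule and $0<g^0\le\eta$ satisfies the following for all $i\ge0$.*

*P1) Suppose that $L\le Q\theta(\mathcal A)$. If $\mathcal A$ has one tree per node, or if $M_k\ge L$ for all $k$, then $\mathcal Z=\{0\}$ and*

$$g^i\le Ce^{-ci}g^0. \tag{6}$$

*P2) Suppose that $L>Q\theta(\mathcal A)$. Then $\mathcal Z\neq\{0\}$ and*

$$c\Big[\kappa-C\sqrt{g^0+1/\beta}\Big]_+^2\,e^{-Ci/\beta}g^0\ \le\ g^i\ \le\ Ce^{-ci/\beta}g^0. \tag{7}$$

*Proof.* See Appendices A and B. □

Appendix A shows that (7) holds for every family, and that (6) holds whenever $\mathcal Z=\{0\}$. The main difficulty is the lower bound, because the spaces $\mathcal V_\alpha(\Pi^i)$ move and could gradually recover the missing directions. We show that a run which makes little relative progress in one window stays slow forever. Before that window, its path is too short to remove the error in $\mathcal Z$. Appendix B determines when $\mathcal Z$ vanishes. The global convergence statements of [1] are not used.

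**Remark 1.** *The slowdown in P2) occurs from fixed starting points in almost every interference-free direction. Let the columns of $E\in\mathbb R^{M\times Q}$ lie in $\mathcal N\cap\ker\Pi_\infty$, with $\|E\|_F=1$ and $P_{\mathcal Z}E\ne0$. Let $\Pi^0$ project onto the range of $X_\infty+\delta E$, so that*

$$\Pi^0-\Pi_\infty=\delta(EX_\infty^T+X_\infty E^T)+O(\delta^2).$$

*For small $\delta$ and all $\beta\ge\delta^{-4}$, Lemma 3 shows that $g^0$ is of order $\delta^2$ and that $\kappa=\|P_{\mathcal Z}E\|_F/\sqrt2+O(\delta)$. By (7), reducing the gap to any sufficiently small fixed fraction of $g^0$ takes $\Theta(\beta)$ iterations.*

## IV. Dependence on the Network Topology

### A. One Tree per Node

Since $h(\mathcal K\setminus\{q\})=K-1$, separating one node from the rest in (5) gives

$$\theta(\mathcal A)\le h(\{q\}). \tag{8}$$

With one tree per node, $h(\{q\})\le\deg(q)$. Using also the partition into singletons, we obtain

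$$\theta(\mathcal A)\le\min\Big\{\min_q\deg(q),\ \ \frac{\sum_q\deg(q)}{K-1}-1\Big\}. \tag{9}$$

The resulting restrictions on $L$ are exactly the bounds in [5, eq. (33)] for $Q(L+Q)$ scalar constraints. This is the number of constraints needed to prescribe the response of $Q$ filters to $Q$ desired sources and $L$ interferers.

These degree conditions do not suffice for a uniform rate. For two cliques of equal size joined by one link, the right-hand side of (9) grows linearly in $K$, while the next theorem gives $\theta\le1$.

### B. Time-Varying Pruning

A *block*, or biconnected component, of $\mathcal G$ is a maximal 2-connected subgraph or a bridge with its two endpoints. Let $b$ be the smallest number of nodes in a block. We call a family *neighbor-preserving* if each of its trees keeps all links of the updating node, as recommended in [1].

**Theorem 2.** *Let $\mathcal G$ be connected.*

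*(a) Every pruning family satisfies $\theta(\mathcal A)\le b-1$.*

*(b) For every integer $1\le r\le b-1$, there is a neighbor-preserving family with at most $2r$ trees per node and $\theta(\mathcal A)\ge r$.*

*(c) If every block is a complete graph, then every neighbor-preserving family has $\theta(\mathcal A)=b-1$.*

*Proof.* See Appendix C. □

**Corollary 1.** *Assume (2)–(3) and $M_k\ge L$ for all $k$. For almost every $(D,\Gamma)$, there is an $(\mathcal A,m)$-schedule satisfying the local bound (6) uniformly for large $\beta$ if and only if*

$$L\le Q(b-1).$$

*In that case, $2\lceil L/Q\rceil$ trees per node suffice.*

*Proof.* There are countably many pairs $(\mathcal A,m)$, so one null set serves for all of them in Theorem 1. Sufficiency follows from Theorem 2(b) with $r=\lceil L/Q\rceil$. Necessity follows from Theorem 2(a) and Remark 1. □

Table I lists some consequences of (9) and Theorem 2.

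TABLE I: Values of $\theta$ for neighbor-preserving families, $K\ge3$.

| Topology | Algebraic connectivity | One tree per node | Best family |
|---|---|---|---|
| Fully-connected | $K$ | $K-1$ | $K-1$ |
| Star | $1$ | $1$ | $1$ |
| Path | $2-2\cos(\pi/K)$ | $1$ | $1$ |
| Ring | $2-2\cos(2\pi/K)$ | at most $\frac{K+1}{K-1}$ | $K-1$ |

## V. Communication and Computational Aspects

Every spanning tree uses $K-1$ links, each carrying $Q$-channel signals. For a neighbor-preserving family, the eigenvalue problem at node $q$ has dimension $M_q+Q\deg(q)$. The families in Theorem 2 therefore leave both the signal traffic per iteration and the size of the local problems unchanged. They can be computed in advance from the graph. Their trees may be deeper than shortest-path trees, which can increase latency.

The number of trees in Theorem 2(b) has the right order in general. On a ring with $p$ trees per node, $h(\{q\})\le p+1$. The partition into singletons gives $\theta\le(Kp+1)/(K-1)$, so $\theta\ge r$ requires $p\ge r-1$.

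Finally, $L\le Q\theta$ holds exactly when the one-part partition minimizes $\sum_{\mathcal S\in\mathcal P}(\dim\mathcal U_{\mathcal S}-1-L/Q)$. This minimum can be computed in polynomial time [12, Theorem 1.6].

## VI. Discussion

Table I shows that algebraic connectivity does not determine the threshold. Stars and paths have the same threshold, although their algebraic connectivities differ by a factor of order $K^2$. A large ring with varying trees has a much higher threshold than a star and a much lower algebraic connectivity.

The experiments in [1] use $L=10-Q$. Their tree networks are above the threshold for $Q\in\{1,3\}$ and within it for $Q\in\{5,7\}$. All their fully-connected networks are within it. This is consistent with the reported benefits of larger $Q$ and of full connectivity, and with the similarity between trees. A sublinear asymptotic rate was inferred from simulations in [1]. In the setting of Theorem 1, convergence is linear on both sides of the threshold.

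Our results are local and concern large $\beta$. The constants depend on the steering matrices, on $\mathcal A$ and on $m$, and we have not estimated their growth with $K$. Networks with the same threshold therefore need not converge equally fast. With several trees per node and some $M_k<L$, we have proved only the necessity of $L\le Q\theta$.

## VII. Conclusion and Future Work

For generic point interferers in white noise, the local convergence of TI-DTRO changes abruptly at $L=Q\theta$, under the assumptions of Theorem 1. One additional interferer can turn a bounded number of iterations into a number proportional to the interference power. When each node has at least $L$ sensors, varying the trees raises the threshold of any 2-connected network to that of a fully-connected one.

It remains open how to choose the trees to optimize the rate below the threshold. The effects of finite-sample covariance estimates, and of sources heard by only part of the network, are also left for future work.

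## Appendix A: Proof of Theorem 1, Convergence Rates

**Lemma 1.** *For almost every $(D,\Gamma)$:*

*(G1) $\Gamma$ has rank $L$, and $\mu_Q>\mu_{Q+1}$.*

*(G2) The rows of $X_\infty$ belonging to each node have rank $Q$.*

*(G3) The dimensions of all $\mathcal Y_\alpha(\Pi)$ and of $\mathcal Z(\Pi)$ are constant near $\Pi_\infty$, among projectors with range in $\mathcal N$.*

*Proof.* Draw the entries of $(D,\Gamma)$ independently from the standard Gaussian law, which has the same null sets as Lebesgue measure. Given $\Gamma$, the matrix $P_{\mathcal N}D$ is an $(M-L)\times L_d$ Gaussian matrix in an orthonormal basis of $\mathcal N$. Almost surely it has at least $Q$ nonzero singular values, all distinct. This gives (G1).

The law of $(\operatorname{range}\Pi_\infty,\operatorname{range}\Gamma)$ is orthogonally invariant. The orthogonal group acts transitively on pairs of mutually orthogonal subspaces of dimensions $Q$ and $L$. Hence each subspace is uniformly distributed and, given either one, the other is uniform in its orthogonal complement. This gives (G2).

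For fixed $\Gamma$, the dimensions in (G3) are semialgebraic functions of $\Pi$ with finitely many values. They are locally constant outside a lower-dimensional set, which $\Pi_\infty$ avoids almost surely. □

Fix such a pair $(D,\Gamma)$. By (G2), $P_{\mathcal V_\alpha(\Pi)}$ is smooth near $\Pi_\infty$. By (G3), so are $P_{\mathcal Y_\alpha(\Pi)}$ and $P_{\mathcal Z(\Pi)}$ for projectors with range in $\mathcal N$.

Below, $c$ and $C$ denote positive constants that depend only on $(D,\Gamma,\mathcal A,m)$, and $x\asymp y$ means $cy\le x\le Cy$. Put $s_\infty=s(\Pi_\infty)>0$, which does not depend on $\beta$. We take $\eta\le\min(1,s_\infty/2)$ sufficiently small and $\beta\ge1/\eta$. Define

$$d(\Pi,\Pi')=\|\Pi-\Pi'\|_\beta,\qquad F(\Pi,s)=\Pi H(s)(I-\Pi),\qquad \mathcal R=\{\Pi:s^*-s(\Pi)\le\eta\}.$$

Since $s^*\ge s_\infty$, every $\Pi\in\mathcal R$ has $s(\Pi)\in\mathcal I\triangleq[s_\infty/2,\|D\|^2]$. Consequently $Q\le\|\Pi\|_\beta^2\le C$ on $\mathcal R$. We will repeatedly use the identity

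$$\operatorname{tr}(H(s)\Pi)=(s(\Pi)-s)\|\Pi\|_\beta^2. \tag{10}$$

The next lemma gives a form of concavity that is uniform in $\beta$.

**Lemma 2.** *There is $\delta_0>0$ such that, whenever $d(\Pi,\Pi_\infty)\le\delta_0$ and $s\in\mathcal I$, every $\Pi'$ satisfies*

$$2\operatorname{tr}\big(F(\Pi,s)(\Pi'-\Pi)\big)-\operatorname{tr}\big(H(s)(\Pi'-\Pi)\big)\asymp d(\Pi,\Pi')^2. \tag{11}$$

*Proof.* Put $\bar\mu=(\mu_Q+\mu_{Q+1})/2$ and $A=DD^T-s\beta\Gamma\Gamma^T-\bar\mu I$. The matrices $A$ and $H(s)$ differ by a multiple of $I$, so replacing $H(s)$ by $A$ changes neither term in (11).

A unit vector $x\in\operatorname{range}\Pi$ has $\|x-\Pi_\infty x\|_\beta\le\delta_0$. Therefore

$$\beta\|\Gamma^Tx\|^2\le\delta_0^2,\qquad \|D^Tx\|\ge\sqrt{\mu_Q}(1-\delta_0)-\|D\|\delta_0.$$

For small $\delta_0$, this gives $0\le x^TAx\le C$.

A vector $u\in\ker\Pi$ has $\|\Pi_\infty u\|\le\delta_0\|u\|$. Splitting it with $\Pi_\infty$, $P_{\mathcal N}-\Pi_\infty$ and $I-P_{\mathcal N}$ yields

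$$\|D^Tu\|\le(\|D\|\delta_0+\sqrt{\mu_{Q+1}})\|u\|+C\|\Gamma^Tu\|.$$

For small $\delta_0$, it follows that $\|D^Tu\|^2\le(\bar\mu-c)\|u\|^2+C\|\Gamma^Tu\|^2$. Hence $-u^TAu\asymp\|u\|_\beta^2$ for large $\beta$.

Let $Y_1=\Pi(I-\Pi')$ and $Y_2=(I-\Pi)\Pi'$. Expanding $A$ with respect to $\Pi$ and $I-\Pi$ shows that the left-hand side of (11) equals

$$\operatorname{tr}(Y_1^TAY_1)-\operatorname{tr}(Y_2^TAY_2).$$

Since $\|Y_1\|_F=\|Y_2\|_F$, this is of order $\|Y_2\|_\beta^2$. Finally, we have $\Pi'-\Pi=Y_2-Y_1$, $\|Y_1\|_\beta\le\|\Pi\|_\beta\|Y_2\|_F$ and $Y_2=(\Pi'-\Pi)\Pi'$. As $\|\Pi\|_\beta\le\sqrt Q+\delta_0$, these relations give $\|Y_2\|_\beta\asymp d(\Pi,\Pi')$. □

**Lemma 3.** *The maximizer $\Pi^*$ is unique, and for every $\Pi$,*

$$d(\Pi^*,\Pi_\infty)\le C\beta^{-1/2},\qquad (s^*-s(\Pi))\|\Pi\|_\beta^2\asymp d(\Pi,\Pi^*)^2. \tag{12}$$

*A run that starts in $\mathcal R$ stays in $\mathcal R$ and satisfies*

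$$s^{i+1}-s^i\asymp d(\Pi^{i+1},\Pi^i)^2. \tag{13}$$

*Proof.* We have $F(\Pi_\infty,s_\infty)=\Pi_\infty DD^T(I-P_{\mathcal N})$, so $\|F(\Pi_\infty,s_\infty)u\|\le C\beta^{-1/2}\|u\|_\beta$. Apply (11) with $(\Pi,\Pi',s)=(\Pi_\infty,\Pi^*,s_\infty)$. The second trace is nonnegative by (10), and the first estimate in (12) follows.

By (10), $\Pi^*$ maximizes $\operatorname{tr}(H(s^*)\Pi)$. Its range is therefore invariant under $H(s^*)$, so $F(\Pi^*,s^*)=0$. Applying (11) at $\Pi^*$ gives the second estimate in (12), and with it uniqueness. In particular,

$$d(\Pi,\Pi_\infty)\le C\sqrt\eta\qquad\text{for all }\Pi\in\mathcal R. \tag{14}$$

The projector $\Pi^i$ is feasible in (4) and has value zero. Thus $s^{i+1}\ge s^i$ by (10), and $\Pi^{i+1}\in\mathcal R$. First-order optimality in (4) gives

$$F(\Pi^{i+1},s^i)u=0\qquad\text{for all }u\in\mathcal V_{\alpha_i}(\Pi^i). \tag{15}$$

The columns of $\Pi^{i+1}-\Pi^i$ lie in this space. Hence (11), applied with $(\Pi^{i+1},\Pi^i,s^i)$, proves (13). □

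For $\Pi\in\mathcal R$, let $\widehat\Pi$ project onto $P_{\mathcal N}(\operatorname{range}\Pi)$. By (14),

$$\|\Pi-\widehat\Pi\|_F\le C\|\Gamma^T\Pi\|_F\le C\sqrt{\eta/\beta}. \tag{16}$$

**Lemma 4.** *(a) Let $\overline\Pi$ have range in $\mathcal N$ and lie in a sufficiently small fixed neighborhood of $\Pi_\infty$. For $\Pi\in\mathcal R$ and $u\in\mathcal V_\alpha(\Pi)$,*

$$\|P_{\mathcal Z(\overline\Pi)}u\|\le C\big(\beta^{-1/2}+\|\Pi-\overline\Pi\|_F\big)\|u\|_\beta.$$

*(b) Choose any $\Pi_\alpha\in\mathcal R$ for each $\alpha\in\mathcal A$. Every $u\in\mathbb R^M$ can be written as $u=z+\sum_\alpha u_\alpha$, where $z\in\mathcal Z$, $u_\alpha\in\mathcal V_\alpha(\Pi_\alpha)$ and $\sum_\alpha\|u_\alpha\|_\beta\le C\|u\|_\beta$.*

*Proof.* (a) The vector $\bar u=P_{\mathcal V_\alpha(\overline\Pi)}u$ satisfies $\|u-\bar u\|\le C\|\Pi-\overline\Pi\|_F\|u\|$. The matrix $\Gamma^TP_{\mathcal V_\alpha(\overline\Pi)}$ has locally constant rank, so its nonzero singular values are bounded below. Thus $\bar u$ is within $C\|\Gamma^T\bar u\|$ of $\mathcal Y_\alpha(\overline\Pi)$, which is orthogonal to $\mathcal Z(\overline\Pi)$. The claim follows from $\|\Gamma^Tu\|\le\beta^{-1/2}\|u\|_\beta$.

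(b) Since $\mathcal N=\mathcal Z+\sum_\alpha\mathcal Y_\alpha(\Pi_\infty)$, fixed linear maps provide a decomposition

$$P_{\mathcal N}u=z+\sum_\alpha y_\alpha,\qquad y_\alpha\in\mathcal Y_\alpha(\Pi_\infty),\qquad\|y_\alpha\|_\beta=\|y_\alpha\|\le C\|u\|.$$

Split $(I-P_{\mathcal N})u$ into its $K$ single-node pieces, and assign each piece to a pair with that updating node. This gives $(I-P_{\mathcal N})u=\sum_\alpha w_\alpha$, with $w_\alpha\in\mathcal V_\alpha(\Pi_\alpha)$ and

$$\|w_\alpha\|_\beta\le C\sqrt\beta\,\|(I-P_{\mathcal N})u\|\le C\|u\|_\beta.$$

Now put $y'_\alpha=P_{\mathcal V_\alpha(\Pi_\alpha)}P_{\mathcal Y_\alpha(\widehat\Pi_\alpha)}y_\alpha$. The inner projection changes $y_\alpha$ by a vector in $\mathcal N$ of norm at most $C\sqrt\eta\|u\|$. By (16), the outer projection makes a further change of Euclidean norm at most $C\sqrt{\eta/\beta}\|u\|$. Hence $\|y'_\alpha-y_\alpha\|_\beta\le C\sqrt\eta\|u\|_\beta$.

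For small $\eta$, the linear map $u\mapsto z+\sum_\alpha(y'_\alpha+w_\alpha)$ is within $1/2$ of the identity in the operator norm induced by $\|\cdot\|_\beta$. Its inverse has norm at most $2$. Applying the construction to the preimage of $u$ proves (b). □

We now prove the rate estimates. Write $F^i=F(\Pi^i,s^i)$ and $S_n(i)=s^{i+n}-s^i$.

*Step 1: Residual bounds.* For $\Pi,\Pi'\in\mathcal R$ and $s,s'\in\mathcal I$, we have

$$\|(F(\Pi,s)-F(\Pi',s'))u\|\le C\big(d(\Pi,\Pi')+|s-s'|\big)\|u\|_\beta.$$

To see this, change one factor at a time in $w^TF(\Pi,s)u=(\Pi w)^TH(s)(u-\Pi u)$. Then use $|x^TH(s)y|\le C\|x\|_\beta\|y\|_\beta$, $\|\Pi x\|_\beta\le C\|x\|$ and $\|(\Pi-\Pi')x\|_\beta\le d(\Pi,\Pi')\|x\|$.

Comparing $F^i$ with $F(\Pi^*,s^*)=0$ and using (12) gives

$$\|F^iu\|\le C\sqrt{g^i}\,\|u\|_\beta\qquad\text{for all }u. \tag{17}$$

Comparing it with $F(\Pi^{j+1},s^j)$ and using (13) and (15) gives

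$$\|F^iu\|\le C\sqrt{S_m(i)}\,\|u\|_\beta\qquad\text{for }u\in\mathcal V_{\alpha_j}(\Pi^j),\quad i\le j<i+m. \tag{18}$$

*Step 2: Upper bounds.* Suppose that $\|F^iu\|\le a\|u\|_\beta$ for all $u$. Then (10)–(12), applied with $(\Pi^i,\Pi^*,s^i)$, give $g^i\le Ca\sqrt{g^i}$. Thus $g^i\le Ca^2$.

Every $u$ is a sum of $K$ single-node vectors of $\beta$-norm at most $C\sqrt\beta\|u\|$. Every node updates in each window, so (18) permits $a=C\sqrt{\beta S_m(i)}$. Consequently $g^{i+m}\le(1-c/\beta)g^i$, which proves the upper bound in (7).

If $\mathcal Z=\{0\}$, apply Lemma 4(b), choosing for $\Pi_\alpha$ an iterate in the window at which $\alpha$ is used. Then (18) permits $a=C\sqrt{S_m(i)}$. Hence $g^{i+m}\le(1-c)g^i$, which proves (6).

*Step 3: One window controls the following ones.* We claim that there is $C_1\ge1$, independent of $n$, such that

$$S_n(i)\le C_1\big(S_m(i)+ng^i/\beta\big)\qquad\text{whenever }n\ge m\text{ and }n\sqrt\eta\le c. \tag{19}$$

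Put $E=\Pi^{i+n}-\Pi^i$ and $\lambda=\sum_{j=i}^{i+n-1}d(\Pi^{j+1},\Pi^j)$. By (13) and the Cauchy–Schwarz inequality,

$$\|E\|_\beta\le\lambda\le C\sqrt{nS_n(i)}.$$

By (16), all iterates in this interval lie within $\lambda+C\beta^{-1/2}$ of $\overline\Pi=\widehat{\Pi^i}$ in the Frobenius norm.

Decompose a column $u$ of $E$ as $z+\sum_\alpha u_\alpha$ by Lemma 4(b), using the iterates of the first window as in Step 2. The vector $u$ is also a sum of columns of the increments $\Pi^{j+1}-\Pi^j$, and these columns lie in $\mathcal V_{\alpha_j}(\Pi^j)$. For small $\eta$, we have $\|P_{\mathcal Z(\overline\Pi)}-P_{\mathcal Z}\|\le1/2$. Applying Lemma 4(a) to the increments and to the $u_\alpha$ therefore gives

$$\|z\|_\beta=\|z\|\le2\|P_{\mathcal Z(\overline\Pi)}z\|\le C(\beta^{-1/2}+\lambda)\lambda.$$

Use (18) for the $u_\alpha$ and (17) for $z$. Equations (10)–(11), applied with $(\Pi^i,\Pi^{i+n},s^i)$, yield

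$$S_n(i)+c\|E\|_\beta^2\le C\sqrt{S_m(i)}\,\|E\|_\beta+C\sqrt{g^i}\,(\beta^{-1/2}\lambda+\lambda^2).$$

Young's inequality and the bound on $\lambda$ now give

$$S_n(i)\le CS_m(i)+Cng^i/\beta+\big(\tfrac14+Cn\sqrt\eta\big)S_n(i),$$

which proves (19).

*Step 4: Slow progress persists.* Fix an integer $p\ge4C_1+1$, and put $n=pm$ and $\varepsilon=1/(4C_1)$. Reduce $\eta$ so that (19) applies and $n\eta\le\varepsilon$. Then $n/\beta\le\varepsilon$.

Suppose that $g^i>0$ and $\tau(i)\triangleq S_m(i)/g^i\le\varepsilon$. By (19),

$$S_n(i)\le C_1(\tau(i)+n/\beta)g^i\le g^i/2.$$

Some $i'\in\{i+m,i+2m,\dots,i+(p-1)m\}$ has $S_m(i')\le S_n(i)/(p-1)$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain

$$g^{i'}\ge g^ie^{-2C_1(\tau(i)+n/\beta)},\qquad\tau(i')\le\tfrac12(\tau(i)+n/\beta)\le\varepsilon.$$

Starting from such an index $i_0$, repeat this construction to obtain $i_0<i_1<\cdots$ with $\tau(i_l)\le2^{-l}\varepsilon+n/\beta$. Since $i_l\ge l$ and the gaps are nonincreasing,

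$$g^l\ge g^{i_l}\ge g^{i_0}\exp(-1-4C_1nl/\beta)\qquad\text{for all }l\ge0. \tag{20}$$

*Step 5: The initial phase preserves the error in $\mathcal Z$.* Let $i_0$ be the first nonnegative multiple of $m$ with $S_m(i_0)\le\varepsilon g^{i_0}$, or $i_0=\infty$ if there is none. For $km<i_0$, we have $g^{km}\le(1-\varepsilon)^kg^0$. Hence (13) gives

$$\sum_{j<i_0}d(\Pi^{j+1},\Pi^j)\le C\sqrt{g^0}.$$

By (12), all iterates lie within $C\sqrt{g^0+1/\beta}$ of $\Pi_\infty$. Apply Lemma 4(a) to the increments, with $\overline\Pi=\Pi_\infty$. For every finite $i\le i_0$, this gives

$$\|P_{\mathcal Z}(\Pi^i-\Pi^0)\|_F\le C\sqrt{g^0}\sqrt{g^0+1/\beta}.$$

Also by (12), $\|P_{\mathcal Z}(\Pi^0-\Pi^*)\|_F\ge c\kappa\sqrt{g^0}$ and $\|P_{\mathcal Z}(\Pi^i-\Pi^*)\|_F\le C\sqrt{g^i}$. Therefore

$$g^i\ge c\Big[\kappa-C\sqrt{g^0+1/\beta}\Big]_+^2g^0\qquad\text{for }i\le i_0.$$

If the bracket vanishes or $i_0=\infty$, the lower bound in (7) follows at once. Otherwise $g^{i_0}>0$, and it follows from (20). □

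## Appendix B: Proof of Theorem 1, Location of the Threshold

The following lemma is the generic intersection theorem of [11], [12]. We include a proof in the form needed here.

**Lemma 5.** *Let $\mathcal W_1,\dots,\mathcal W_K$ be subspaces of a Euclidean space $\mathcal E$, each of dimension at least $L$. Put $\mathcal W_{\mathcal S}=\sum_{q\in\mathcal S}\mathcal W_q$. For almost every $\Gamma$ with $L$ columns in $\mathcal E$,*

$$\dim\sum_q(\mathcal W_q\cap\ker\Gamma^T)=\min_{\mathcal P}\sum_{\mathcal S\in\mathcal P}(\dim\mathcal W_{\mathcal S}-L), \tag{21}$$

*where the one-part partition is allowed.*

*Proof.* For nonempty $\mathcal S$, consider the linear map

$$\Psi_{\mathcal S}(\Gamma):\ (w_q)_{q\in\mathcal S}\longmapsto\Big(\sum_qw_q,\ (\Gamma^Tw_q)_{q\in\mathcal S}\Big),\qquad w_q\in\mathcal W_q.$$

For $\Gamma$ outside a proper algebraic set, every $\Psi_{\mathcal S}(\Gamma)$ attains its maximal rank over $\Gamma$, and $\Gamma^T$ maps every $\mathcal W_{\mathcal S}$ onto $\mathbb R^L$. Fix such a $\Gamma$, and put $\mathcal J_{\mathcal S}=\sum_{q\in\mathcal S}(\mathcal W_q\cap\ker\Gamma^T)$. The inclusions $\mathcal J_{\mathcal S}\subseteq\mathcal W_{\mathcal S}\cap\ker\Gamma^T$ prove "$\le$" in (21).

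We show by induction on $|\mathcal S|$ that some partition of $\mathcal S$ attains $\dim\mathcal J_{\mathcal S}$. If the inclusion for $\mathcal S$ is an equality, the one-part partition does so. This covers $|\mathcal S|=1$.

Otherwise, choose a nonzero $z\in\mathcal W_{\mathcal S}\cap\ker\Gamma^T$ orthogonal to $\mathcal J_{\mathcal S}$. For each $q\in\mathcal S$, there is $a_q\in\mathbb R^L$ with $z-\Gamma a_q\perp\mathcal W_q$. The $a_q$ are not all equal, since a common value $a$ would give $0=z^T(z-\Gamma a)=\|z\|^2$.

Take $(w_q)\in\ker\Psi_{\mathcal S}(\Gamma)$ and any $\Gamma'$ with columns in $\mathcal E$. The rank is locally constant, so $(w_q)$ extends to a smooth curve in $\ker\Psi_{\mathcal S}(\Gamma+t\Gamma')$. Differentiating at $t=0$ gives $\sum_q\dot w_q=0$ and $\Gamma^T\dot w_q=-\Gamma'^Tw_q$. Hence

$$0=\sum_q(z-\Gamma a_q)^T\dot w_q=\sum_qa_q^T\Gamma'^Tw_q.$$

Since $\Gamma'$ is arbitrary, $\sum_qw_qa_q^T=0$.

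Choose a coordinate $\ell$ for which $q\mapsto(a_q)_\ell$ is not constant. We have shown that $\ker\Psi_{\mathcal S}(\Gamma)$ is invariant under multiplication by this function. It is then invariant under multiplication by any polynomial in the function, including the indicator of each level set. Thus $\mathcal J_{\mathcal S}$ is the direct sum of the spaces $\mathcal J_{\mathcal S'}$ over these level sets $\mathcal S'$. Applying the induction hypothesis to each level set completes the proof. □

*End of the proof of Theorem 1.* Use the Gaussian model of Lemma 1 and condition on $\Pi_\infty$. The range of $\Gamma$ is then uniform in $\mathcal E=\ker\Pi_\infty$. Define

$$\mathcal V_q=\sum_{\mathcal T:(q,\mathcal T)\in\mathcal A}\mathcal V_{(q,\mathcal T)}(\Pi_\infty),\qquad\mathcal W_q=\mathcal V_q\cap\mathcal E.$$

Write $X=X_\infty$ and $\mathbf X=\operatorname{BlkDiag}(X_1,\dots,X_K)$. The matrix $\mathbf X$ is injective by (G2). The space $\sum_{q\in\mathcal S}\mathcal V_q$ is the orthogonal sum of $\mathbf X(\mathcal U_{\mathcal S}\otimes\mathbb R^Q)$ and the single-node spaces $\ker X_q^T$, $q\in\mathcal S$. Each $\mathcal V_q$ contains the range of $X$, so

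$$\dim\mathcal W_{\mathcal S}=\sum_{q\in\mathcal S}(M_q-Q)+Qh(\mathcal S). \tag{22}$$

Since the range of $X$ also lies in $\mathcal N$, the condition

$$\sum_q(\mathcal V_q\cap\mathcal N)=\mathcal N \tag{23}$$

is equivalent to $\sum_q(\mathcal W_q\cap\mathcal N)=\mathcal E\cap\mathcal N$. The latter space has dimension $M-Q-L\ge1$. By (22), every partition satisfies

$$\sum_{\mathcal S\in\mathcal P}(\dim\mathcal W_{\mathcal S}-L)-(M-Q-L)=Q\Big(\sum_{\mathcal S\in\mathcal P}h(\mathcal S)-(K-1)\Big)-(|\mathcal P|-1)L.$$

If every $\mathcal W_q$ has dimension at least $L$, Lemma 5 therefore shows that, almost surely, (23) holds if and only if $L\le Q\theta$.

Suppose instead that $\dim\mathcal W_q<L$ for some $q$. Then $L>Q\theta$ by (8) and (22). Almost surely $\mathcal W_q\cap\mathcal N=\{0\}$, so $\sum_k(\mathcal W_k\cap\mathcal N)\subseteq\mathcal W_{\mathcal K\setminus\{q\}}$. This fixed space has codimension $M_q-Q>0$ in $\mathcal E$. It almost surely does not contain the uniformly distributed nonzero subspace $\mathcal E\cap\mathcal N$. Hence (23) fails, and the equivalence holds in this case too.

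We always have $\sum_\alpha\mathcal Y_\alpha(\Pi_\infty)\subseteq\sum_q(\mathcal V_q\cap\mathcal N)$. Thus $L>Q\theta$ implies $\mathcal Z\ne\{0\}$. It remains to show that this inclusion is an equality under either alternative in P1).

With one tree per node, this is immediate. Now suppose that $M_q\ge L$ for all $q$. Almost surely, $\Gamma^T$ maps the vectors supported on node $q$ onto $\mathbb R^L$. Let $u=\sum_{\mathcal T}u_{\mathcal T}\in\mathcal V_q\cap\mathcal N$, with $u_{\mathcal T}\in\mathcal V_{(q,\mathcal T)}(\Pi_\infty)$. Choose $w_{\mathcal T}$ supported on node $q$ with $\Gamma^Tw_{\mathcal T}=\Gamma^Tu_{\mathcal T}$. Then

$$u=\sum_{\mathcal T}(u_{\mathcal T}-w_{\mathcal T})+\sum_{\mathcal T}w_{\mathcal T}.$$

Each difference lies in $\mathcal Y_{(q,\mathcal T)}(\Pi_\infty)$, and the last sum lies in every one of these spaces. This proves the equality, so $\mathcal Z=\{0\}$ in P1). Together with Appendix A, this proves Theorem 1. □

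## Appendix C: Proof of Theorem 2

We use the following standard facts about blocks [15]. The blocks partition the edges. A spanning tree of $\mathcal G$ is a union of freely chosen spanning trees of the blocks, so

$$\sum_{\mathcal C}(|\mathcal C|-1)=K-1,$$

where $|\mathcal C|$ is the number of nodes in the block $\mathcal C$. Deleting the edges of $\mathcal C$ leaves one component $\mathcal S_v^{\mathcal C}$ for each node $v\in\mathcal C$. Let $f_v^{\mathcal C}\in\mathbb R^K$ be its indicator vector.

*Proof of (a).* Take a block $\mathcal C$ with $b$ nodes and the partition $\{\mathcal S_v^{\mathcal C}\}_{v\in\mathcal C}$. If $q\in\mathcal S_v^{\mathcal C}$ and $w\in\mathcal C\setminus\{v\}$, then every path from $q$ to $\mathcal S_w^{\mathcal C}$ passes through $w$. Hence $\mathcal S_w^{\mathcal C}$ lies in a single branch at $q$, whichever tree is used.

All vectors in $\mathcal U_q$ are therefore constant on each such $\mathcal S_w^{\mathcal C}$, which gives $h(\mathcal S_v^{\mathcal C})\le|\mathcal S_v^{\mathcal C}|+b-2$. Substituting in (5),

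$$\theta\le\frac{K+b(b-2)-(K-1)}{b-1}=b-1.$$

*Proof of (b).* Let $q\ne v$ belong to a block $\mathcal C$. We first show that two spanning trees of $\mathcal C$, both keeping all its edges at $q$, suffice to put $f_v^{\mathcal C}$ in $\mathcal U_q$. Note that $\mathcal C-v$ is connected.

If $v$ is adjacent to $q$, take a spanning tree of $\mathcal C-v$ that keeps all its edges at $q$, and attach $v$ to $q$. In the resulting spanning tree of $\mathcal G$, the set $\mathcal S_v^{\mathcal C}$ is a branch.

Otherwise, 2-connectivity provides two internally disjoint paths from $v$ to $q$. Shorten them so that each contains exactly one neighbor of $q$. After deleting $v$, these paths together with the edges of $\mathcal C$ at $q$ form a tree. Extend it to a spanning tree of $\mathcal C-v$, and attach $v$ as a leaf through the first edge of either path. The two resulting trees differ only in which branch contains $\mathcal S_v^{\mathcal C}$. Thus $f_v^{\mathcal C}$ is a difference of two branch indicators.

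Now order the nodes of each block cyclically. At node $q$, apply this construction to each of its next $r$ nodes in every block containing $q$. The choices in different blocks can be made simultaneously, so at most $2r$ trees are needed per node. We also have $f_q^{\mathcal C}\in\mathcal U_q$, because the complement of $\mathcal S_q^{\mathcal C}$ is a union of branches.

Each $f_v^{\mathcal C}$ is constant on every other block. Modulo constant vectors, the spaces spanned by these indicators for different blocks therefore form a direct sum. Within one block, any $t$ of them span a space of dimension $\min(t,|\mathcal C|-1)$. Adding the next $r$ nodes after every element of a nonempty set either fills the block or adds at least $r$ nodes. Consequently,

$$h(\mathcal S)\ge\sum_{\mathcal C:\ \mathcal C\cap\mathcal S\ne\emptyset}\min\big(|\mathcal C|-1,\ |\mathcal C\cap\mathcal S|+r\big). \tag{24}$$

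Fix a partition $\mathcal P$, and let $p_{\mathcal C}$ be the number of parts meeting $\mathcal C$. When (24) is summed over the parts, block $\mathcal C$ contributes at least $|\mathcal C|-1+r(p_{\mathcal C}-1)$. Indeed, if one of its terms equals $|\mathcal C|-1$, then all the others are at least $r$. If none does, its terms sum to $|\mathcal C|+rp_{\mathcal C}$. Hence

$$\sum_{\mathcal S\in\mathcal P}h(\mathcal S)-(K-1)\ge r\sum_{\mathcal C}(p_{\mathcal C}-1)\ge r(|\mathcal P|-1).$$

For the last inequality, process the blocks one at a time and merge all parts that meet the current block. Each step removes at most $p_{\mathcal C}-1$ parts, and only one part remains at the end because $\mathcal G$ is connected. This proves $\theta\ge r$.

*Proof of (c).* Suppose that every block is complete and that the tree keeps all edges at $q$. Then $\mathcal S_v^{\mathcal C}$ is a branch whenever $q,v\in\mathcal C$ and $v\neq q$. Hence (24) holds with $r=b-1$. The preceding argument and (a) give $\theta=b-1$. □
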